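\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Unbiased Gate Gradients at the Cost of Backpropagation\\ for ReLU Networks with Perturbed Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods that prune a network during training attach Bernoulli gates to its units and layers and learn the gate probabilities. The gradient for one probability is the expected effect on the loss of flipping that gate. Flipping each of $m$ gates takes $m$ forward passes, so implementations fall back on the biased straight-through estimator. For ReLU networks with a Lipschitz loss, we construct an exactly unbiased estimator of all $m$ effects. It costs $O(1)$ passes in expectation, plus one pass for each gate whose signal exceeds a chosen threshold. We bound its variance, summed over all gates, on average over independent Gaussian perturbations of the biases with standard deviation $s$. The bound is a polynomial in the depth, the number of outputs, the threshold, a Lipschitz constant of the network, $1/s$ and the logarithm of the network size, times the largest total influence of the gates on a single unit. With the first five quantities fixed, the whole bound is polylogarithmic in the size. Flipping one random gate, by comparison, loses a factor of $m$. Conversely, under the randomized Orthogonal Vectors conjecture, there are unperturbed ReLU networks with polylogarithmic depth, Lipschitz constant and influence on which no unbiased estimator beats flipping a random gate by a polynomial factor.
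\end{abstract}

\section{Introduction}
Structured pruning rests on one quantity: the change in the loss when a unit or a layer is switched off. Its direct measurement takes one evaluation of the network per structure, and pruning criteria have replaced it by Taylor approximations since the earliest work \cite{mozer,obd,molchanov}.

The same quantity drives methods that learn a structure during training. Guenter and Sideris \cite{gs}, building on \cite{gsunit,gslayer}, multiply units and residual blocks by independent Bernoulli gates with parameters $\Theta$. They minimize
\begin{equation}\label{eq:obj}
C(W,\Theta)+\tfrac{\lambda}{2}W^\top W+\nu J_{FP}(\Theta)
\end{equation}
by projected stochastic gradient descent, where $C$ is the expected loss and $J_{FP}$ measures the expected cost of the network. Their convergence theory relies on unbiased gate gradients, obtained by flipping the gates one at a time. Since that is too expensive, their experiments use the straight-through estimator \cite{bengio} on ReLU networks.

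The bias of this substitute need not vanish with width. Take the loss $m^{-1/2}\sum_{i\le m}(\xi_i-\frac12)_+$ with all gates $\xi_i$ on. The true gate gradient has norm $1/2$, and the straight-through estimate is twice the true gradient. Correcting one randomly chosen coordinate removes the bias, at a variance of $(m-1)/4$.

For continuous parameters, all derivatives together cost a constant number of evaluations \cite{baur}. We ask whether gates admit a similar principle: can one have constant cost, no bias and small variance at once? ReLU networks make the question difficult, because a flip moves other units across their kinks, and no derivative of any order at the current point detects this.

\subsection{Overview of the Proposed Algorithm and Summary of Contributions}
We answer the question positively in the sense of smoothed analysis \cite{st}, and negatively in the worst case under a standard conjecture.

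Theorem~\ref{thm:main} gives an estimator that is unbiased for every ReLU network with a Lipschitz loss. Its expected cost is constant, apart from one pass for each gate with a large signal. After a Gaussian perturbation of the biases, its total variance depends polynomially on the depth and on a few condition numbers. The size of the network enters only through a logarithm and through an influence parameter $\rho$. Proposition~\ref{prop:rho} shows that $\rho$ is itself polylogarithmic when the depth and the condition numbers are fixed. The weights are arbitrary, and the effect of a flip need not be small.

The algorithm follows all $m$ flipped networks through the layers simultaneously. It finds the kink crossings of all flips from a few backward passes by sparse recovery, and it samples the crossings that are too numerous to list.

Theorem~\ref{thm:hard} shows that the perturbation cannot be dropped. Under the randomized Orthogonal Vectors conjecture, cost times variance cannot be brought polynomially below $m$, even on networks whose depth and condition numbers are polylogarithmic.

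The results are theoretical. The exponents in our bounds are large, and we report no experiments.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the results and the algorithm, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:concl} concludes, and the Appendices contain the proofs.

\medskip\noindent\emph{Notation:}
$\norm\cdot$ is the Euclidean norm of a vector and the operator norm of a matrix. $M_i$ is the $i$th column of $M$. The index $i$ refers to gates, and $j,u$ refer to units. We count arithmetic operations and comparisons on real numbers at unit cost.

\section{Problem Formulation and Background Material}\label{sec:problem}
Fix one data sample. A network has $N$ units, numbered in order and divided into layers $I_1,\dots,I_L$ with $L\ge2$. Its pre-activations $x$ and unit outputs $y$ satisfy
\begin{equation}\label{eq:net}
x=b+Ay,\qquad y_j=\bar\xi_j\,(x_j)_+ .
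\end{equation}
Here $A_{uj}=0$ unless $j$ lies in an earlier layer than $u$, and the input is absorbed into the bias vector $b$. The mask $\xi\in\{0,1\}^m$ lists the gates, and $\bar\xi_j$ is the product of the gates attached to unit $j$. The network output is $z=(x_u)_{u\in I_L}\in\mathbb R^q$, and the loss is $f(\xi)=\ell(z)$. We assume:
\begin{itemize}
\item[(A1)] each gate is attached to units of a single layer, and each unit carries at most two gates;
\item[(A2)] $\ell$ is $1$-Lipschitz, and $\ell$ and its gradient cost $O(q)$ operations;
\item[(A3)] the network is given as a circuit of $S\ge N+m$ linear operations, gates and ReLUs.
\end{itemize}
A \emph{pass} means $S$ operations. The circuit may share intermediate results such as a residual stream, so $A$ need not be sparse. The architecture of \cite{gs} with ReLU activations has this form, a block gate being attached to the last hidden layer of its block. The cross-entropy of logits satisfies (A2) after division by $\sqrt2$.

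Our target is the vector $\Delta\in\mathbb R^m$ with
\[
\Delta_i=f(\xi\text{ with }\xi_i=1)-f(\xi\text{ with }\xi_i=0).
\]
If the gates are independent with $\E\xi_i=\theta_i$, then $C=\E f$ is affine in each $\theta_i$, and $\nabla_\Theta C=\E\Delta$.

\subsection{The Effect of a Flip}
Flip gate $i$. Let $H_i\in\mathbb R^N$ be the change of $y$ in the layer of that gate, extended by zeros, and let $P_i\in\mathbb R^N$ be the change of $x$. The sparse matrix $H$ is known after one pass. The matrix $P$ is generally dense. At the unflipped network define
\[
\mu_j=|x_j|,\qquad D=\operatorname{diag}\big(\bar\xi_j\one\{x_j>0\}\big),\qquad G=(I-AD)^{-1}A,
\]
\[
\varphi_j(p)=\bar\xi_j\big[(x_j+p)_+-(x_j)_+-p\,\one\{x_j>0\}\big].
\]
We call $\mu_j$ the \emph{margin} of unit $j$. The function $\varphi_j$ is convex, nonnegative and $1$-Lipschitz, and it vanishes on $[-\mu_j,\mu_j]$. We apply $\varphi$ entrywise, using $\varphi_j$ in row $j$. The matrix $G$ depends on $x$ only through its signs. Backpropagation computes $w\mapsto G^\top w$ in $O(1)$ passes.

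Let $\Lambda\ge1$ be a Lipschitz constant of the network in the sense that
\begin{equation}\label{eq:Lambda}
\norm{(I-AD')^{-1}A}\le\Lambda\quad\text{for all diagonal $D'$ with entries in }[0,1].
\end{equation}
This condition involves only the weights. It holds with $\Lambda=\sum_{t<L}\norm A^t$, and it implies $\norm A\le\Lambda$.

\begin{lemma}\label{lem:flip}
We have $P=G(H+\varphi(P))$. For every $v\in\mathbb R^N$, the equation $p=G(v+\varphi(p))$ has a unique solution $p(v)$, and $\norm{p(v)-p(v')}\le\Lambda\norm{v-v'}$. The entries of $p(v)$ in layers up to $l$ depend only on the entries of $v$ in layers before $l$.
\end{lemma}
\begin{proof}
The equation is equivalent to $p=A(v+Dp+\varphi(p))$, which is solved layer by layer. The $j$th entry of $Dp+\varphi(p)$ is $\bar\xi_j[(x_j+p_j)_+-(x_j)_+]$, so $v=H_i$ gives $p=P_i$. The difference quotients of this entry lie in $[0,1]$. Hence $p-p'=A(v-v'+D'(p-p'))$ for some $D'$ as in \eqref{eq:Lambda}.
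\end{proof}

The straight-through estimator omits the term $\varphi(P)$ and linearizes $\ell$.

\subsection{Perturbed Biases and Condition Numbers}
Choose a threshold $h\ge1$. Call gate $i$ \emph{large} if $\norm{H_i}>h$, and let $n_h$ be the number of large gates. If there are only unit gates and layer gates, and all $(x_j)_+$ are at most $h$, then $n_h\le L$. We flip the large gates explicitly, and from now on their columns of $H$ and $P$ are set to zero. Thus
\[
\norm{P_i}\le c:=\Lambda h\ \text{ for all } i,\qquad \norm H\le\sqrt2\,h .
\]
The second bound holds because each row of $H$ has at most two nonzero entries.

The \emph{$s$-perturbed} network has biases $b+\zeta$, where $\zeta\sim\mathcal N(0,s^2I_N)$ and $0<s\le1$. The sample, the weights, $b$ and the mask are arbitrary, but are fixed before $\zeta$ is drawn. The quantities $\Delta$, $H$ and $P$ then refer to the perturbed network. Put
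\[
\rho^2=1+\E\max_u\sum_iP_{ui}^2,\qquad K=\frac{L\,q\,\Lambda\,h\,\log_2S}{s}.
\]
The sum in $\rho^2$ is the total influence of the gates on one pre-activation. It sets the scale of the problem: if $\ell(z)=x_u$ and no gate is large, that sum equals $\norm\Delta^2$. We write $X\lesssim Y$ if $X\le K^{O(1)}Y$ with an absolute exponent.

\section{Main Results}\label{sec:main}
\subsection{Cost and Variance of Unbiased Gate Gradients}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes a network satisfying (A1)--(A3), a mask, the numbers $\Lambda,h,s$ and an integer $r\ge1$, and returns $\widehat\Delta\in\mathbb R^m$ with the following properties.
\begin{itemize}
\item[(i)] For every network and mask, $\E\widehat\Delta=\Delta$ and the expected cost is $O(r+n_h)$ passes. These expectations are over the coins of the algorithm only.
\item[(ii)] If \eqref{eq:Lambda} holds and the network is $s$-perturbed, then, in expectation over the coins and the perturbation,
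\[
\E\norm{\widehat\Delta-\Delta}^2\le K^{O(1)}\,\frac{\rho^2}{r}.
\]
\end{itemize}
The implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The algorithm is given neither $\zeta$ nor $\rho$. By Markov's inequality, for $99\%$ of the perturbations the resulting deterministic ReLU network obeys $100$ times the bound in (ii). The next result bounds $\rho$ in terms of the weights. We write $A^{lk}$ for the block of $A$ from layer $k$ to layer $l$.

\begin{proposition}\label{prop:rho}
Consider an $s$-perturbed network satisfying (A1)--(A3).
\begin{itemize}
\item[(a)] Under \eqref{eq:Lambda}, $\rho\le K^{O(L)}$. Hence, if $L,q,\norm A,h$ and $1/s$ are bounded, the variance in Theorem~\ref{thm:main} is at most $(\log S)^{O(1)}/r$, with constants depending on these bounds.
\item[(b)] Suppose that $\norm{A^{lk}}\le\beta_l\beta_k$ for $k<l$ and $\sum_l\beta_l^2\le B$. Then \eqref{eq:Lambda} holds with $\Lambda=1+Be^B$. For fixed $B,h,s$ we have $\rho\le e^{O(\sqrt{\log S})}$ at every depth, and the variance is at most $(Lq)^{O(1)}S^{o(1)}/r$.
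\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:rho}.\end{proof}

Part (b) applies to residual networks with identity skip connections and no activation on the residual stream. There $A^{lk}=W_1^lW_2^k$, and one takes $\beta_l=\max(\norm{W_1^l},\norm{W_2^l})$.

\begin{corollary}\label{cor:train}
Train on a finite dataset with independent Bernoulli gates, and draw a fresh perturbation $\zeta$ for each presentation. Let $C_s(W,\Theta)$ be the resulting expected loss, and assume (A1)--(A3) and \eqref{eq:Lambda}. Then
\[
\E\widehat\Delta=\nabla_\Theta C_s,\qquad
\E\norm{\widehat\Delta-\nabla_\Theta C_s}^2\le\E\norm{\Delta-\nabla_\Theta C_s}^2+K^{O(1)}\,\frac{\E\rho^2}{r},
\]
where $\E\rho^2$ is the average over samples and masks.
\end{corollary}
\begin{proof}
We have $\nabla_\Theta C_s=\E\Delta$. By Theorem~\ref{thm:main}(i), $\widehat\Delta-\Delta$ has mean zero given the sample, the mask and $\zeta$. The two variances therefore add.
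\end{proof}

The first term is the variance of the estimator that flips all $m$ gates. Consider any guarantee for \eqref{eq:obj}, with $C_s$ in place of $C$, that uses only the unbiasedness and variance of the gradients, such as the rates for projected descent on smooth objectives in \cite{glz}. It carries over to our estimator with the stated additional variance, at $O(r+n_h)$ passes per sample in place of $m$.

\subsection{Proposed Algorithm}
The core of the method is Algorithm~\ref{alg}, which approximates $\Delta$ to an accuracy governed by a parameter $\tau$. Layer by layer, it builds a sparse matrix $R$ that stands in for $\varphi(P)$. The approximation
\[
Q=G(H+R)
\]
of $P$ is never stored. Its rows in layer $l$ depend only on the rows of $R$ in earlier layers. One backward pass followed by a sparse product gives $w^\top Q$, which is one linear measurement of all $m$ columns at once.

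Set $k_*=\lceil6\log_2S\rceil$, and let $\bar\mu_j$ be $\mu_j$ clipped to $[2^{-k_*},1]$. Define
\[
k_j=\lfloor\log_2(1/\bar\mu_j)\rfloor,\qquad a_{jk}=\tau\sqrt{2^{-k}\bar\mu_j}.
\]
Each layer is processed in phases $k=0,\dots,k_*$, on shrinking random sets $U_k$ of units. Phase $k$ uses sparse recovery to seek values $\widehat Q^k_{ji}$, for $j\in U_k$ and all $i$, such that
\begin{equation}\label{eq:rec}
\widehat Q^k_{ji}\text{ lies between $0$ and }Q_{ji},\qquad|\widehat Q^k_{ji}-Q_{ji}|\le a_{jk}.
\end{equation}
Units near their kinks are measured more precisely, which is affordable because the perturbation makes them rare. Later phases are also more precise, which is affordable because they contain fewer units. Appendix~\ref{app:cost} specifies the measurements.

\begin{algorithm}[ht]
\caption{Simultaneous Flips at Accuracy $\tau$}\label{alg}
\begin{algorithmic}
\STATE \textbf{STEP 1: Forward Pass.} Compute $x$, the margins and $H$. Set $R=0$.
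\FOR{$l=1,\dots,L-1$}
\STATE Set $U_0=I_l$.
\FOR{$k=0,\dots,k_*$}
\STATE \textbf{STEP 2: Recovery.} Compute a sparse matrix $\widehat Q^k$ on the rows $U_k$, aiming at \eqref{eq:rec}.
\STATE \textbf{STEP 3: Thinning.} For each $j\in U_k$ with $k<k_j$, draw a fair sign $\omega_{jk}$. Let $U_{k+1}$ consist of those $j$ with $\omega_{jk}=-1$.
\ENDFOR
\STATE \textbf{STEP 4: Update.} For $j\in I_l$, let $t_j$ be the last $k$ with $j\in U_k$, and set
\[R_{ji}=\varphi_j(\widehat Q^0_{ji})+\sum_{k=1}^{t_j}2^k\big[\varphi_j(\widehat Q^k_{ji})-\varphi_j(\widehat Q^{k-1}_{ji})\big].\]
\ENDFOR
\STATE \textbf{STEP 5: Output.} Compute the $q$ output rows of $Q$. Let $\pi_i$ be the projection of $(Q_{ui})_{u\in I_L}$ onto the ball of radius $c$. Return $Z_i=(1-2\xi_i)[\ell(z+\pi_i)-\ell(z)]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Assume (A1)--(A3). There is an absolute constant $C_0\ge1$ such that, for $m^{-1/2}\le\tau\le K^{-C_0}$, Algorithm~\ref{alg} always uses $\lesssim\tau^{-2}$ passes. If \eqref{eq:Lambda} holds and the network is $s$-perturbed, then $\E\sum_i(Z_i-\Delta_i)^2\lesssim\tau^2\rho^2$, where the sum is over the gates that are not large.
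\end{theorem}
\begin{proof}See Appendix~\ref{app:sweep}.\end{proof}

The estimator of Theorem~\ref{thm:main} is the straight-through estimate plus an occasional correction, which is the reweighted difference of two runs at randomly chosen consecutive accuracies.

\subsection{Hardness without Perturbation}
The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain a pair, one vector from each list, with disjoint supports. The \emph{randomized Orthogonal Vectors conjecture} states that for every $\gamma>0$ there is a constant $c_0$ such that no bounded-error algorithm solves it in time $O(n^{2-\gamma})$ for $d=c_0\log n$. It follows from the randomized Strong Exponential Time Hypothesis \cite{williamsov}. We take it in the model of computation in which the estimator runs.

\begin{theorem}\label{thm:hard}
There is a family of networks satisfying (A1)--(A3) with
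\[
q=1,\quad\ell(z)=z,\quad S=O(m\log^2m),\quad L=O(\log m),\quad\Lambda=O(\log^2m),
\]
for which, with all gates on, $\norm{H_i}=1$, $\norm\Delta=1$ and $\max_u\sum_iP_{ui}^2\le4$. Under the randomized Orthogonal Vectors conjecture, for no $\gamma\in(0,1)$ does an algorithm achieve $\E\norm{\widehat\Delta-\Delta}^2=O(m^{-\gamma})$ on this family in $O(m^{1-\gamma})$ expected passes. This hardness persists if the networks are $s$-perturbed with $s\le m^{-2}$, in which case $\rho=O(1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

Suppose an unbiased estimator uses $a\ge1$ passes and has variance at most $v$ on this family. Averaging $\lceil vm^\gamma\rceil$ copies shows that $a(1+v)=O(m^{1-2\gamma})$ is impossible under the conjecture. Flipping one random gate gives $a(1+v)=O(m)$, so it is then optimal up to $m^{o(1)}$. By the last sentence of the theorem, the dependence on $1/s$ in Theorem~\ref{thm:main} cannot be made subpolynomial either.

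\section{Review of Related Literature}\label{sec:related}
\noindent\emph{Gradient Estimators for Binary Variables:}
Flipping every gate gives the local expectation estimator \cite{titsias,tokui}. Score-function estimators \cite{reinforce}, their refinements \cite{rebar,disarm} and the single random flip \cite{kunes} are unbiased at constant cost. We know of no variance bound for them on general ReLU networks that avoids a polynomial loss in $m$. Straight-through and relaxation estimators \cite{bengio,jang,louizos} are cheap but biased. Several of these methods also allow gate probabilities that depend on earlier gates, which we do not treat.

\medskip\noindent\emph{Estimating All Ablations:}
Attribution patching is the first-order approximation, and \cite{atp} analyzes and mitigates its failures. Later corrections use second-order terms \cite{zw} or a few exact measurements \cite{zzw}. Curvature propagation \cite{martens} estimates the diagonal of a Hessian without bias in $O(1)$ passes.

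The closest guarantee we know is due to Gunn \cite{gunn}. Under a stability assumption, he predicts the effects of deleting training data to accuracy $\varepsilon$ with overhead $\widetilde O(\varepsilon^{-2})$, by sketching higher derivatives of an arithmetic circuit. Liaw et al.\ \cite{liaw} combine derivative sketches with backpropagation for context attribution. Such methods read the Taylor expansion at the current point, which for a ReLU network says nothing about kink crossings.

\medskip\noindent\emph{Tools:}
Lemma~\ref{lem:sketch} is CountSketch \cite{ccf} with bit testing \cite{cm}. Recovering large entries on nested subsamples goes back to streaming algorithms \cite{iw,bo}. The removal of bias by a random level is the method of \cite{mcleish,rg}, a form of multilevel Monte Carlo \cite{giles}. That random biases keep most units away from their kinks is familiar from \cite{hr}. The lower bound uses a random self-reduction in the spirit of \cite{brsv} and the min-sum rule of iterative decoding.

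\section{Conclusion}\label{sec:concl}
For well-conditioned ReLU networks with slightly perturbed biases, the gate gradients assumed by the theory of concurrent training and pruning can be estimated without bias and with small variance, at a constant expected number of passes beyond those for large gates. Without the perturbation, a standard conjecture rules this out. It remains open whether the exponents can be made practical, and whether the randomness of the data can take the place of the perturbation.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:sums}
Let $Y_1,\dots,Y_N\ge0$ be bounded and adapted to a filtration, and let $\bar Y_j$ be the conditional mean of $Y_j$ given the past.
\begin{itemize}
\item[(a)] $\E(\sum Y_j)^2\le2\,\E(\sum\bar Y_j)^2+2\,\E\sum Y_j^2$.
\item[(b)] If $Y_j\le1$ and $\sum\bar Y_j\le M$ surely, then $\sum Y_j\le2M+7\ln S$ with probability at least $1-S^{-7}$.
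\end{itemize}
\end{lemma}
\begin{proof}
The variables $Y_j-\bar Y_j$ are orthogonal with second moments at most $\E Y_j^2$, which gives (a). Since $e^y\le1+2y$ on $[0,1]$, we have $\E\exp(\sum Y_j-2\sum\bar Y_j)\le1$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:sketch}
For $B\ge1$ there are a random matrix $\Omega$ with $O(B\log^3S)$ rows, each generated in time $O(N)$, and a decoder running in time $O(B\log^3S)$, with the following property. For each fixed $v\in\mathbb R^N$ with $\sum_j\min(v_j^2,1)\le B$, the decoder maps $\Omega v$ to a sparse vector $\hat v$ such that $\norm{\hat v-v}_\infty\le\frac12$ with probability at least $1-S^{-7}$.
\end{lemma}
\begin{proof}
Label the indices by $w=\lceil\log_2N\rceil$ bits. In one trial, give each index a random sign and one of $n_b=\lceil260(w+1)B\rceil$ random buckets. For each bucket record $w+1$ signed sums of entries of $v$: one over the whole bucket, and for each bit position one over the indices whose bit is $1$.

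Call the trial good for $j$ if all sums of its bucket, with the term of $j$ removed, have modulus below $1/8$. A collision with an entry of modulus above $1$ has probability at most $B/n_b$. The other entries contribute variance at most $B/n_b$ to each sum. Hence the trial is good with probability at least $1-65(w+1)B/n_b\ge3/4$. With $O(\log S)$ trials, every $j$ has a majority of good trials with probability at least $1-S^{-7}$.

For each bucket of each trial, list the index, if any, whose bits indicate which sums exceed $1/4$ in modulus. Every $j$ with $|v_j|>1/2$ is then listed. Estimate each listed entry by the median of its sign-corrected bucket totals, and all other entries by zero.
\end{proof}

\begin{lemma}\label{lem:margins}
Assume \eqref{eq:Lambda} and let $\kappa=(1+\Lambda)(1+\sqrt{20\ln S})/s$. The $s$-perturbed biases can be changed on an event of probability at most $3S^{-4}+\kappa S^{-5}$ so that all margins are at least $2^{-k_*}$ and
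\begin{equation}\label{eq:spread}
\Pr\big(\mu_j\le t\mid\operatorname{sign}x,\ \mu_1,\dots,\mu_{j-1}\big)\le\kappa t\quad\text{for all $j$ and }t>0.
\end{equation}
Here $\operatorname{sign}x$ contains the signs of all $N$ pre-activations.
\end{lemma}
\begin{proof}
The map $x\mapsto\zeta=x-b-Ay(x)$ is a triangular bijection with unit Jacobian. So $x$ has density proportional to $\exp(-\norm\zeta^2/2s^2)$.

Fix the sign of $x_j$ and all other coordinates of $x$. Then $\zeta$ is affine in $x_j$ with slope $\mathbf e_j-D_{jj}A_j$, where $\mathbf e_j$ is the $j$th basis vector. This slope is one of two deterministic vectors, with norm in $[1,1+\Lambda]$. Let $\Gamma_j$ be the larger of the moduli of the components of $\zeta/s$ along these two directions. It is a maximum of two moduli of standard normal variables, so $\E e^{\Gamma_j^2/4}\le2\sqrt2$.

Conditionally, $x_j$ is a Gaussian with standard deviation $\sigma\ge s/(1+\Lambda)$ restricted to a half-line, and $x_j$ lies within $\Gamma_j\sigma$ of the center of that Gaussian. The center is therefore at a distance $\alpha\sigma$ from the half-line with $0\le\alpha\le\Gamma_j$. The Gaussian hazard rate at $\alpha$ is at most $1+\alpha$, so the conditional density is at most $(1+\alpha)/\sigma$. With $\mathcal F_{j-1}$ denoting the conditioning in \eqref{eq:spread}, we obtain
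\[
\Pr(\mu_j\le t\mid\mathcal F_{j-1})\le t\,(1+\Lambda)\big(1+\E[\Gamma_j\mid\mathcal F_{j-1}]\big)/s.
\]
By the inequalities of Jensen and Markov, $\E[\Gamma_j\mid\mathcal F_{j-1}]>\sqrt{20\ln S}$ has probability at most $3S^{-5}$.

From the first $j$ at which this happens or $\mu_j<2^{-k_*}$, replace $\mu_j,\dots,\mu_N$ by $1$ and keep the signs. The new vector $x$ determines new biases, and it satisfies \eqref{eq:spread} because $\kappa\ge1$. A change occurs with probability at most $N(3S^{-5}+\kappa2^{-k_*})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sweep}}\label{app:sweep}
The range of $\tau$ implies $K\le S$. Put
\[
\kappa'=\kappa(1+k_*),\qquad T=16\kappa'c^2+42c\ln S,\qquad J=\lfloor\log_2N\rfloor+2,\qquad\eta=4\Lambda\tau\sqrt T.
\]
Then $\kappa=O(K)$, the numbers $\kappa',c,T,J$ are $\lesssim1$, and $\eta\lesssim\tau$. We take $C_0$ large enough that $\eta\le c$.

\subsection{Implementation and Cost}\label{app:cost}
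In Step 2, split the current matrix $H+R$ into $J$ pieces. One piece is $H$, to which we give the index $p=0$. For $p=0,\dots,J-2$, the piece $R^{(p)}$ keeps in each column of $R$ the entries whose rank by magnitude lies in $[2^p,2^{p+1})$. For a piece $F$ of index $p$ and each gate $i$, apply Lemma~\ref{lem:sketch} to
\begin{equation}\label{eq:v}
v_j=\frac{J\,(GF)_{ji}}{a_{jk}}\,\one\{j\in U_k\},\qquad\text{with}\quad B_p=2J^2\kappa'\Lambda^2T^2\,2^{-p}\tau^{-2}+7\ln S .
\end{equation}
The matrix $\Omega$ is shared by all gates and is drawn afresh for each layer, phase and piece. Undo the scaling, add the $J$ results, and soft-threshold entry $j$ at $a_{jk}/2$. If all decoders succeed, the sum is within $a_{jk}/2$ of $Q_{ji}$, and \eqref{eq:rec} follows.

The numbers $B_p$ are fixed in advance. So, whether or not decoding succeeds, each column of $R$ has $\lesssim\tau^{-2}$ nonzero entries, and every nonempty piece has $2^p\lesssim\tau^{-2}$. One row of $\Omega$ costs one backward pass and one product with $F$, that is, $O(S+m2^p)$ operations. A piece therefore costs
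\[
\lesssim(1+2^{-p}\tau^{-2})(S+m2^p)\lesssim S\tau^{-2}
\]
operations. Sorting, decoding and Steps 4 and 5 obey the same bound. The numbers of layers, phases and pieces are $\lesssim1$, which proves the claim on cost.

\subsection{An Idealized Run}
We analyze a run with two changes. The biases are those of Lemma~\ref{lem:margins}, and any decoder output with error above $1/2$ is replaced by the true vector. Then \eqref{eq:rec} always holds and $\bar\mu_j\le\mu_j$. Until Appendix~\ref{app:end} we condition on $\operatorname{sign}x$, so that $G$ is deterministic. Write
\[
E=Q-P,\qquad e=R-\varphi(Q),\qquad\varepsilon^k_{ji}=\varphi_j(\widehat Q^k_{ji})-\varphi_j(Q_{ji}).
\]
The rows of $R$ and $e$ in layer $L$ play no role, since the corresponding columns of $G$ vanish.

Summation by parts in Step 4 gives $e=e'+e''$, where
\[
e'_{ji}=\sum_{k\le t_j,\ k<k_j}\omega_{jk}\,2^k\varepsilon^k_{ji},\qquad
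e''_{ji}=\one\{t_j=k_j\}\,2^{k_j}\varepsilon^{k_j}_{ji}.
\]
By \eqref{eq:rec}, $|2^k\varepsilon^k_{ji}|\le\tau\sqrt{2^k\bar\mu_j}\,\one\{\mu_j\le|Q_{ji}|\}$. Define
\[
X_{ji}=2^{t_j}\bar\mu_j\,\one\{\mu_j\le|Q_{ji}|\}\in[0,1].
\]
Summing geometric series and using $\frac12<2^{k_j}\bar\mu_j\le1$, we get
\begin{equation}\label{eq:env}
e_{ji}^2\le16\tau^2X_{ji},\qquad\sum_{k\le t_j}(2^k\varepsilon_{ji}^k)^2\le2\tau^2X_{ji},\qquad|e''_{ji}|\le2\tau X_{ji}.
\end{equation}
Each $\varphi_j(\widehat Q^k_{ji})$ lies in $[0,\varphi_j(Q_{ji})]$. Together with \eqref{eq:env}, this gives
\begin{equation}\label{eq:Renv}
|R_{ji}|\le2^{t_j+1}|Q_{ji}|\,\one\{\mu_j\le|Q_{ji}|\},\qquad|R_{ji}|\le|Q_{ji}|+4\tau.
\end{equation}

We apply Lemma~\ref{lem:sums} with the following filtration. Within a layer, reveal the pairs $(\mu_j,t_j)$ one unit at a time. Then reveal the remaining coins used in that layer, and move to the next layer. Let $\E_j$ denote expectation given everything revealed before $(\mu_j,t_j)$.

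The rows of $P$, $Q$ and $GF$ in layer $l$ are known before that layer starts, because they involve only $G$ and the margins and coins of earlier layers. The coins are independent of $x$, so \eqref{eq:spread} holds under $\E_j$. Given $\mu_j$, we have $\Pr(t_j\ge k)\le2^{-k}$ and $\E2^{t_j}=1+k_j/2$. Consequently,
\begin{equation}\label{eq:means}
\E_jX_{ji}\le\kappa'Q_{ji}^2,\qquad\E_j|R_{ji}|\le2\kappa'Q_{ji}^2,\qquad
\E_j\frac1{\bar\mu_j}\le1+\int_1^{2^{k_*}}\frac\kappa t\,dt\le\kappa'.
\end{equation}

\subsection{Column Bounds and Success of the Recovery}
For a unit $j$ in layer $l$, let $\chi_j$ be the indicator of the following event: for every $i$, the sums of $X_{j'i}$ and of $|R_{j'i}|$ over the units $j'$ in layers before $l$ are both at most $T$. It is known before layer $l$ starts, and it is nonincreasing in $l$.

We have $Q_i=G(H_i+e_i+\varphi(Q_i))$. Apply Lemma~\ref{lem:flip} and \eqref{eq:env} up to the last layer in which $\chi=1$. This shows that, surely,
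\begin{equation}\label{eq:cols}
\sum_j\chi_jE_{ji}^2\le\eta^2,\qquad\sum_j\chi_jQ_{ji}^2\le4c^2 .
\end{equation}
The variables $\chi_jX_{ji}$ and $\chi_j|R_{ji}|/(6c)$ lie in $[0,1]$, by \eqref{eq:Renv} and \eqref{eq:cols}. By \eqref{eq:means} and Lemma~\ref{lem:sums}(b), with probability at least $1-2mS^{-7}$ the sums $\sum_j\chi_jX_{ji}$ and $\sum_j\chi_j|R_{ji}|$ are at most $T$ for all $i$. On this event, induction over the layers gives $\chi_j=1$ for all $j$.

Suppose $\chi=1$ in layer $l$. A piece $F$ of index $p$ then has $\norm{F_i}\le T2^{-p/2}$. Indeed, $h\le T$, and a column of $R^{(p)}$ has at most $2^p$ entries, each of modulus at most $T2^{-p}$. For the vector \eqref{eq:v}, the last bound in \eqref{eq:means} yields
\[
\sum_{j\in I_l}\E_jv_j^2\le J^2\kappa'\tau^{-2}\norm{GF_i}^2\le J^2\kappa'\Lambda^2T^22^{-p}\tau^{-2}.
\]
By Lemma~\ref{lem:sums}(b), $\sum_j\min(v_j^2,1)\le B_p$ except with probability $S^{-7}$. The matrix $\Omega$ is independent of $v$, so this decoder call fails with probability at most $2S^{-7}$. There are at most $L(k_*+1)Jm=O(S^3)$ calls. Hence, with probability $1-O(S^{-4})$, all $\chi_j$ equal $1$ and no decoder output is replaced.

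\subsection{Row Bounds}
The column bounds alone would give a total squared error of $m\eta^2$. We now remove the factor $m$. Still conditionally on the signs, put
\[
\mathcal E=\max_u\E\Big[\chi_u\sum_iE_{ui}^2\Big],\qquad\varrho^2=\max_u\E\sum_iP_{ui}^2 .
\]
Both are finite. Fix a unit $u$ and let $g_j=G_{uj}$, so that $\sum_jg_j^2\le\Lambda^2$. Let $M_{ji}=|P_{ji}|+|E_{ji}|$, which bounds both $|P_{ji}|$ and $|Q_{ji}|$, and let
\[
V=\E\sum_{j,i}\chi_jg_j^2M_{ji}^2\le2\Lambda^2(\varrho^2+\mathcal E).
\]
With $d=\varphi(Q)-\varphi(P)$ we have $E=G(d+e'+e'')$. Only units in layers before that of $u$ have $g_j\neq0$, so
\begin{equation}\label{eq:three}
\chi_u|E_{ui}|\le\Big|\sum_j\chi_jg_jd_{ji}\Big|+\Big|\sum_j\chi_jg_je'_{ji}\Big|+\Big|\sum_j\chi_jg_je''_{ji}\Big|.
\end{equation}
Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the second moments of these three terms, summed over $i$.

\smallskip\noindent\emph{The inherited error.}
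We have $|d_{ji}|\le|E_{ji}|\,\one\{\mu_j\le M_{ji}\}$. Lemma~\ref{lem:sums}(a) and \eqref{eq:spread} give
\[
\Sigma_1\le2\kappa^2\,\E\sum_i\Big(\sum_j\chi_j|g_j||E_{ji}|M_{ji}\Big)^2+2\kappa\,\E\sum_{j,i}\chi_jg_j^2E_{ji}^2M_{ji}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:cols}, the first term is at most $2\kappa^2\eta^2V$. For the second, let $\vartheta=1/(24\kappa\Lambda^2)$. Distinguishing the cases $M_{ji}\le\vartheta$ and $M_{ji}>\vartheta$ shows that, when $\chi_j=1$,
\[
E_{ji}^2M_{ji}\le\vartheta E_{ji}^2+\eta^2M_{ji}^2/\vartheta .
\]
Therefore $\Sigma_1\le\mathcal E/12+50\kappa^2\Lambda^2\eta^2V$.

\smallskip\noindent\emph{The sampling error.}
Condition on $x$ and take the coins in the order in which the algorithm draws them. The coefficient of each sign $\omega_{jk}$ in the second sum of \eqref{eq:three} is determined before that sign is drawn. The terms are therefore orthogonal. By \eqref{eq:env} and \eqref{eq:means},
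\[
\Sigma_2\le2\tau^2\,\E\sum_{j,i}\chi_jg_j^2X_{ji}\le2\tau^2\kappa'V.
\]

\smallskip\noindent\emph{The truncation error.}
Apply Lemma~\ref{lem:sums}(a) to $2\tau\chi_j|g_j|X_{ji}$. By \eqref{eq:means}, \eqref{eq:cols} and the Cauchy--Schwarz inequality,
\[
\Sigma_3\le8\tau^2\kappa'^2\,\E\sum_i\Big(\sum_j\chi_j|g_j|Q_{ji}^2\Big)^2+8\tau^2\kappa'V\le40\tau^2\kappa'^2c^2V.
\]

Squaring \eqref{eq:three}, summing over $i$ and maximizing over $u$, we find
\[
\mathcal E\le\tfrac14\mathcal E+K^{O(1)}\tau^2(\varrho^2+\mathcal E).
\]
The exponent does not depend on $C_0$. For large $C_0$, the factor $K^{O(1)}\tau^2$ is at most $1/4$, and so $\mathcal E\lesssim\tau^2\varrho^2$.

\subsection{Completion of the Proof}\label{app:end}
With probability $1-O(S^{-4})$, the actual and idealized runs coincide and all $\chi_j$ equal $1$. The projection in Step 5 does not increase the distance to $(P_{ui})_{u\in I_L}$. So on this event, (A2) bounds the squared error by $\sum_{u\in I_L}\chi_u\sum_iE_{ui}^2$. In every case the squared error is at most $4mc^2\le4S^3$.

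Averaging over the signs, the expected squared error is at most $q\,\E\mathcal E+O(1/S)$. Since $\sum_iP_{ui}^2\le S^3$ surely, Lemma~\ref{lem:margins} gives $\E\varrho^2\le\rho^2+O(1)$. Finally, $1/S\le\tau^2$ and $\rho\ge1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Flip the large gates once, at a cost of $O(n_h)$ passes, and restrict all vectors to the other gates. Let $Z^{(0)}$ be the straight-through estimate,
\[
Z^{(0)}_i=(1-2\xi_i)\sum_{u\in I_L}\partial_u\ell(z)\,(GH)_{ui},
\]
with the gradient of $\ell$ replaced by zero where it does not exist. It costs $O(1)$ passes, and $\norm{Z^{(0)}}\le\sqrt2c$.

Put $\tau_t=2^{-t}K^{-C_0}$, and let $n\ge1$ be the least integer with $\tau_n^{-2}\ge m$. Then $n\le K$. For $1\le t<n$, let $Z^{(t)}$ be the output of Algorithm~\ref{alg} at accuracy $\tau_t$. Let $Z^{(n)}=\Delta$, computed by $m$ flips. For an absolute constant $C_1$, computing $Z^{(t)}$ costs at most $4^tK^{C_1}$ passes.

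With probability $p_t=4^{-t}K^{-C_1-1}$, for $t=1,\dots,n$, return
\[
Z^{(0)}+\big(Z^{(t)}-Z^{(t-1)}\big)/p_t .
\]
With the remaining probability, return $Z^{(0)}$. For any fixed network, the expectation telescopes to $Z^{(n)}=\Delta$, and the expected cost is $O(1+n/K)=O(1)$ passes.

Under the hypotheses of (ii), we have $\E\norm{Z^{(t)}-\Delta}^2\lesssim4^{-t}\rho^2$ for all $t$. For $t=0$ this follows from $\E\norm\Delta^2\le q\rho^2$, and for $1\le t<n$ it is Theorem~\ref{thm:sweep}. The variance is therefore at most
\[
\sum_{t=1}^np_t^{-1}\,\E\norm{Z^{(t)}-Z^{(t-1)}}^2\lesssim\rho^2 .
\]
Let $\widehat\Delta$ be the average of $r$ copies that are independent given the network. \qed

\section{Proof of Proposition~\ref{prop:rho}}\label{app:rho}
Use the biases of Lemma~\ref{lem:margins}. Since $\sum_iP_{ui}^2\le Sc^2$, this changes $\rho^2$ by at most $4\kappa c^2$. Condition on the signs, and let $P_{u\cdot}$ denote row $u$ of $P$. To handle the maximum in $\rho^2$ we use moments of order $p=2\log_2S\ge2$. Write $\norm\cdot_p$ for the $L^p$ norm of the length of a random vector, and let $r_l=\max_{u\in I_l}\norm{P_{u\cdot}}_p$. Then
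\[
\E\max_u\norm{P_{u\cdot}}^2\le N^{2/p}\max_lr_l^2\le2\max_lr_l^2.
\]

Fix $u\in I_l$ and put $g_j=G_{uj}$. Row $u$ of $GH$ has norm at most $\sqrt2h\norm g$. Row $u$ of $G\varphi(P)$ is $\sum_jY_j$, where $Y_j=g_j\varphi_j(P_{j\cdot})\in\mathbb R^m$. Let $\bar Y_j$ be the conditional mean of $Y_j$ given the earlier margins, and let $\Psi^2=\sum_jg_j^2\norm{P_{j\cdot}}_p^2$.

By \eqref{eq:spread}, the $i$th entry of $\bar Y_j$ has modulus at most $\kappa|g_j|P_{ji}^2$. The Cauchy--Schwarz inequality gives $\norm{\sum_j\bar Y_j}^2\le\kappa^2c^2\sum_jg_j^2\norm{P_{j\cdot}}^2$, so $\norm{\sum_j\bar Y_j}_p\le\kappa c\Psi$.

Martingale differences $M_j$ with values in a Hilbert space satisfy $\norm{\sum M_j}_p^2\le(p-1)\sum\norm{M_j}_p^2$ for $p\ge2$, by the uniform smoothness of $L^p$ \cite{rx}. Since $\norm{Y_j}\le|g_j|\norm{P_{j\cdot}}$, we get $\norm{\sum_j(Y_j-\bar Y_j)}_p\le2\sqrt p\,\Psi$. With $\kappa_1=2(\kappa c+2\sqrt p)$ and $g_{I_k}$ the part of $g$ in layer $k$, it follows that
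\begin{equation}\label{eq:rowrec}
\norm{P_{u\cdot}}_p^2\le4h^2\norm g^2+\kappa_1^2\sum_{k<l}\norm{g_{I_k}}^2r_k^2 .
\end{equation}
In particular, $r_l^2\le4c^2+\kappa_1^2\Lambda^2\max_{k<l}r_k^2$. As $\kappa_1\lesssim1$, this proves (a).

For (b), expand $(I-AD')^{-1}A=\sum_t(AD')^tA$ over increasing chains of layers. Its block $(l,k)$ has norm at most $\beta_l\beta_k\prod_t(1+\beta_t^2)\le\beta_l\beta_ke^B$. Hence the whole matrix has norm at most $Be^B$. Now \eqref{eq:rowrec} gives
\[
r_l^2\le\beta_l^2e^{2B}\Big(4h^2B+\kappa_1^2\sum_{k<l}\beta_k^2r_k^2\Big).
\]
The discrete Gronwall inequality and the bound $1+t^2\le e^t$ for $t\ge0$ yield
\[
r_l^2\le4h^2B^2e^{2B}\prod_k\big(1+\kappa_1^2e^{2B}\beta_k^4\big)\le4h^2B^2e^{2B}\exp(\kappa_1Be^B).
\]
For fixed $B,h,s$ we have $\kappa_1=O(\sqrt{\log S})$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\noindent\emph{The networks.}
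Let $m=n=2^w$ with $w$ even, and let $k\le w$. An \emph{instance} consists of vectors $\alpha_i^t,\beta_j^t\in\mathbb F_2^w$ for $i,j\le n$ and $t\le k$. It defines the bits
\[
p_i=\sum_{j}\prod_{t}\langle\alpha_i^t,\beta_j^t\rangle\in\mathbb F_2 .
\]
Call it \emph{balanced} if, for each $t$, no value occurs more than $w$ times among the $\alpha_i^t$ or among the $\beta_j^t$. A uniformly random instance is unbalanced with probability at most $2kn/w!=n^{-\omega(1)}$. The family has one network for each balanced instance.

The first layer has $n$ units with pre-activation $1$, each with its own gate. Their outputs $y$ are mapped to $v^t=M^t(\one-y)$, where
\[
M^t_{ji}=n^{-1/2}(-1)^{\langle\alpha_i^t,\beta_j^t\rangle}.
\]
To apply $M^t$, add up the entries with equal $\alpha_i^t$, apply the fast orthogonal Walsh--Hadamard transform, and read off the positions $\beta_j^t$. This takes $O(n\log n)$ operations, and balance gives $\norm{M^t}\le w$.

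The numbers $v_j^t$ are the leaves of a binary tree of depth $O(\log n)$. For each $j$, its lower levels compute $\max_tv_j^t$, and its upper levels combine these $n$ maxima by the operation $\boxtimes$. The two kinds of node are
\[
\max(a,b)=\tfrac12(a+b+|a-b|),\qquad a\boxtimes b=\tfrac12(|a+b|-|a-b|),
\]
and each modulus uses two ReLUs. The root is the output $z$.

With all gates on, $z=0$. With only gate $i$ off, $v^t_j=M^t_{ji}$. The $j$th maximum is then $-n^{-1/2}$ if $\prod_t\langle\alpha_i^t,\beta_j^t\rangle=1$, and $n^{-1/2}$ otherwise. On inputs of equal modulus, $\boxtimes$ keeps the modulus and multiplies the signs. Hence
\[
\Delta_i=-n^{-1/2}(-1)^{p_i}.
\]

Replace the ReLUs by arbitrary slopes in $[0,1]$. Each node becomes a linear form whose two coefficients have moduli summing to at most $1$. A perturbation $e$ of the unit outputs then changes each level of the tree by at most $(\sqrt k\,w+L)\norm e$. The pre-activations of the next level change by at most twice this amount. So $\Lambda=O(\log^2n)$.

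Each node is also $1$-Lipschitz in the maximum norm, whatever its biases. Thus $|P_{ui}|\le2\norm{H_i}/\sqrt n$, which gives the bounds on the rows of $P$ and on $\rho$. For the same reason, a perturbation $\zeta$ changes each $\Delta_i$ by $O((\sqrt n+L)\norm\zeta_\infty)$. For $s\le n^{-2}$, it changes $\Delta$ by $O(1/n)$ in mean squared norm.

\medskip\noindent\emph{The reduction.}
Suppose that an algorithm as in the theorem exists, with or without perturbation. Read the bits $p_i$ from the signs of $\widehat\Delta$. Each wrong bit contributes at least $1/n$ to the squared distance from the unperturbed $\Delta$, so the expected fraction of wrong bits is $O(n^{-\gamma})$. Relabel the gates at random before each call, and answer arbitrarily on unbalanced instances. On a uniformly random instance, each fixed bit is then wrong with probability $O(n^{-\gamma})$.

Given an arbitrary instance, write each of its vectors independently as a sum of two uniformly random shares. By multilinearity, $p_i$ is the sum of the corresponding bits of $4^k$ instances, one for each choice of an $\alpha$-share and a $\beta$-share for every $t$. Each of these instances is uniformly distributed. If $k=o(\log n)$, we therefore obtain all the $p_i$ in expected time $n^{2-\gamma+o(1)}$, each with error probability $n^{-\gamma+o(1)}$.

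Now take an Orthogonal Vectors input with $d=c_0\log n$, padded by repetition so that $n$ is a power of $4$. Split the coordinates into $k=O(w/\log w)$ blocks of length at most $\log_2w$. Each block has at most $w$ patterns. Let $\alpha_i^t$ indicate the pattern of the $i$th vector of the first list in block $t$. Let $\beta_j^t$ indicate all patterns disjoint from block $t$ of the $j$th vector of the second list. Then $\prod_t\langle\alpha_i^t,\beta_j^t\rangle=1$ exactly when the pair $(i,j)$ is orthogonal.

Replace each $\beta_j^1$ by zero with probability $1/2$, independently. Now $p_i=0$ if $i$ has no orthogonal partner, and $p_i$ is a fair bit otherwise. Estimate all the $p_i$. For each $i$ whose estimate is $1$, search for a partner in time $O(nd)$, and stop at the first success.

Every unsuccessful search comes from a wrong estimate, so the expected total time is $n^{2-\gamma+o(1)}$. If an orthogonal pair exists, one is found with probability at least $\frac12-o(1)$. Truncating the running time and repeating a constant number of times gives a bounded-error algorithm with time $O(n^{2-\gamma/2})$ for every $c_0$. This contradicts the conjecture. \qed

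\end{document}
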